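# Almost Sure Leader-following Consensus of Unstable Linear Systems over Jointly Connected Undirected Networks is Achievable with Broadcast Packets of $O(\log^2 N)$ Bits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen, Liu, and Huang showed that leader-following consensus over jointly connected switching networks tolerates some exponential instability. Their margin can shrink like $N^{-2}$ with the number $N$ of followers, although their links have unlimited precision. This paper asks how much instability the network itself can support when each agent only broadcasts $b$-bit packets, without knowing who will hear them. We consider disturbance-free stabilizable agents that know their own states and labels and share a clock. The follower links are undirected, and the network is jointly connected over intervals of length $T_{\mathrm c}$. The switching signal has a dwell time and does not react to the protocol's coin tosses, but is otherwise arbitrary and unknown. We construct a randomized protocol that achieves exponential consensus almost surely whenever the topological entropy of the leader is below $(b-O(\log N))/O(T_{\mathrm c}\log^2N)$. Once $b$ exceeds a fixed multiple of $\log N$, this is within a factor $O(\log^2N)$ of the limit set by a single link. For any fixed leader, packets of $O(\log^2N)$ bits therefore suffice, whereas flooding and standard network coding use order $N$ and $\sqrt N$ bits. The same bound is proved for output-based distributed observers. The codes are very long, so the results concern solvability and not transient performance.

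## I. Introduction

In the leader-following consensus problem, $N$ followers must track an autonomous leader that only some of them can hear. The problem underlies the distributed observer approach to cooperative control [4]. It is especially difficult over a jointly connected switching network, which may be disconnected at every instant, because the errors of an unstable system grow while information waits for a link.

Reference [10] treated such networks for single integrators, and reference [17] for marginally stable linear systems. Reference [19] admitted exponentially unstable modes in the leaderless problem. Recently, reference [5] solved the leader-following problem and its dual observer problem under the condition

$$\lambda_{\max}(A)<-\frac{\ln\delta}{T_{\mathrm c}}\tag{1}$$

where $T_{\mathrm c}$ bounds the connectivity intervals and $\delta<1$ bounds a product of projections associated with the switching graph. The right side of (1) can be of order $N^{-2}$; see Section VI. This restriction belongs to the control law. If agents exchange real vectors with time stamps, the observers of reference [15] handle any system matrix.

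A limit that belongs to the network appears when the links are digital. Over one link, the bit rate must be at least the topological entropy of the leader [16], [18]. Finite-rate consensus was studied for linear agents over static graphs in [20] and for integrators over switching graphs in [14]. Here we study the digital counterpart of the observer architecture in [5], in which each agent emits one signal regardless of who is listening. The question is whether the packets must grow polynomially with $N$ for a given unstable leader.

This is the local broadcast model of dynamic networks [12], in which the difficulty is that a sender cannot tell what its next listeners lack. Flooding delivers one packet in $N$ rounds, so it needs packets of order $N$ bits to sustain a constant rate. The network code of reference [9] delivers $k$ tokens of $d$ bits in $O(N+k)$ rounds with packets of $k+d$ bits. It thus sustains a constant rate with order $\sqrt N$ bits, which is the best published bound that we know for this model.

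Both schemes tolerate a network that reacts to the protocol. Against a network that sees each packet before choosing its links, pure forwarding can need order $N/\log N$ rounds per token [7]; see also [1]. For a switching sequence that is fixed but unknown, as in [5], reference [3] obtained about $\sqrt N$ rounds per token with a centralized scheduler that addresses neighbors individually. Reference [7] obtained polylogarithmically many rounds per token with individually addressed neighbors, provided the tokens are initially well mixed or the sequence is known in advance.

In this paper, we show that $O(\log^2N)$ amortized rounds per token suffice for long streams. The protocol is distributed and randomized, uses packets of $O(\log N)$ bits and no acknowledgments, and works on every fixed sequence of connected undirected graphs. Consequently, under the graph assumptions of [5], any fixed disturbance-free linear leader can be tracked almost surely with packets of $O(\log^2N)$ bits.

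The main new ingredient is a sampling lemma. If every node independently draws $O(\log^2N)$ neighborhoods from an arbitrary distribution over connected undirected graphs, then the resulting digraph is strongly connected with high probability. We apply it to arbitrary switching signals by interleaving the transmissions at a random time scale. Random interleaving is classical for arbitrarily varying channels [2]. The principle that every sequence looks stationary at most scales comes from [6] and [8].

Section II describes the problem. Section III states the main result, which is proved in Section IV. Section V treats distributed observers, Section VI gives two examples, and Section VII concludes. The Appendix proves the sampling lemma.

*Notation:* $\|\cdot\|$ is the Euclidean norm or its induced norm, and $\mathrm{col}(\cdot)$ stacks matrices. If $\alpha_1,\dots,\alpha_n$ are the real parts of the eigenvalues of $A$, counted with multiplicity, then $\lambda_{\max}(A)=\max_j\alpha_j$ and

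$$h(A)=\frac1{\ln 2}\sum_{j=1}^n\alpha_j^+,\qquad \alpha^+=\max\{\alpha,0\}.$$

This is the topological entropy in bits per unit time. $H$ and $\mathrm{KL}$ denote Shannon entropy and relative entropy, with natural logarithms.

## II. Problem Formulation

The leader and the followers are

$$\dot x_0=Ax_0,\qquad \dot x_i=Ax_i+Bu_i,\quad i=1,\dots,N\tag{2}$$

with $x_i\in\mathbb R^n$ and $u_i\in\mathbb R^m$. The network is a switching graph $\bar{\mathcal G}_{\sigma(t)}=(\bar{\mathcal V},\bar{\mathcal E}_{\sigma(t)})$ on $\bar{\mathcal V}=\{0,1,\dots,N\}$, where node $0$ is the leader. The signal $\sigma$ is constant on intervals $[t_j,t_{j+1})$, with $t_0=0$ and $t_{j+1}-t_j\ge\tau>0$.

At each instant $t=0,\tau,2\tau,\dots$, every node broadcasts one packet of $b$ bits. Follower $i$ receives the packet of node $j$ exactly when $(j,i)\in\bar{\mathcal E}_{\sigma(t)}$. It learns only the contents of the packets, so any sender label must fit within the $b$ bits.

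A *broadcast protocol* is a collection of measurable causal rules, which may use private coin tosses. The leader forms its packets from $x_0$. Follower $i$ forms its packets and its input from $x_i$ and the packets that it has received. Each node knows its label, the time, and $A,B,N,b,\tau,T_{\mathrm c}$. No node knows $\sigma$.

**Assumption 1.** The pair $(A,B)$ is stabilizable.

**Assumption 2.** At every instant, the edges between followers are undirected.

**Assumption 3.** There are switching instants $0=t_{j_0}<t_{j_1}<\cdots$ with $t_{j_{k+1}}-t_{j_k}\le T_{\mathrm c}$ such that, for each $k$, the union of the graphs used on $[t_{j_k},t_{j_{k+1}})$ contains a path from node $0$ to every follower.

Assumptions 2 and 3 are those of [5]. We call a signal *admissible* if it has dwell time $\tau$ and satisfies both.

**Problem 1.** Find a broadcast protocol and a number $\gamma>0$ such that, for every admissible signal and all initial states, with probability one,

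$$\sup_{t\ge0}\,e^{\gamma t}\|x_i(t)-x_0(t)\|<\infty,\qquad i=1,\dots,N.$$

**Remark 1.** The probability refers only to the coin tosses. The signal may be designed with full knowledge of the protocol, and it need not be periodic, stationary, or have long-run averages. It does not, however, depend on the outcomes of the tosses.

## III. Statement of Main Result

Throughout, let

$$\ell=\lceil\log_2(N+1)\rceil,\qquad r=120\,\ell^2.$$

**Lemma 1.** *Let $\mu$ be any probability distribution on the connected undirected graphs with node set $\bar{\mathcal V}$. Let each node $i$ draw $r$ graphs from $\mu$, with all draws independent. Form a digraph with an arc $i\to j$ whenever $j$ is a neighbor of $i$ in one of the graphs drawn by $i$. This digraph is strongly connected with probability at least $1-2^{-10\ell}$.*

*Proof:* See the Appendix. $\square$

**Remark 2.** For independently sampled undirected edges, connectivity follows by counting small cuts [11]. That count is not available here, because all arcs leaving a node in one draw are correlated, so the relevant size of a cut is its number of transmitters. A star already has exponentially many cuts with a single transmitter.

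**Theorem 1.** *Let Assumption 1 hold.*

*(i) Problem 1 is solvable if*

$$h(A)<\frac{b-3\ell-4}{6000\,\ell^2\,T_{\mathrm c}}.\tag{3}$$

*Only the leader needs to toss coins, and it need not receive anything.*

*(ii) If $T_{\mathrm c}\ge2\tau$ and $h(A)>b/T_{\mathrm c}$, then Problem 1 is not solvable.*

**Remark 3.** Part (ii) is the classical data-rate bound [16], [18], included as a benchmark. For $T_{\mathrm c}\ge2\tau$, the least packet length $b^*$ for which Problem 1 is solvable satisfies

$$h(A)T_{\mathrm c}\le b^*\le 6000\,\ell^2\,h(A)T_{\mathrm c}+3\ell+5 .$$

Thus the cost of serving $N$ followers through an unknown switching network is at most polylogarithmic in $N$.

**Remark 4.** The constants have not been optimized. The protocol uses blocks of $\exp(O(N^4\log^4N))$ rounds, so its transient can be enormous, and we claim no moment bound on the error. It also uses memory, labels, a clock, and each follower's own state, none of which is needed by the static law in [5].

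## IV. Proof of Main Result

### A. Reduction to Rounds

Let $T=\tau\lceil2T_{\mathrm c}/\tau\rceil$. Since $\tau\le T_{\mathrm c}$, we have $2T_{\mathrm c}\le T\le3T_{\mathrm c}$. Call $[kT,(k+1)T)$ *round* $k$. Each node will repeat the same packet at all transmission instants of a round.

Let $G_k$ be the union of the graphs present at these instants, after discarding edges into node $0$ and then ignoring orientations. Every round contains an entire connectivity interval of Assumption 3, and every interval $[t_j,t_{j+1})$ contains a multiple of $\tau$. Hence the following property holds with node $0$ as the *source*.

**(P)** Every $G_k$ is connected and undirected. In round $k$, every node other than the source hears all its neighbors in $G_k$.

Lemmas 2–4 use no other property of the network. Their parameters are

$$d=b-3\ell-4,\quad \nu=2^\ell,\quad g=16\ell,\quad \kappa=g\nu,\quad M=4\kappa r,\quad J=64\nu^3M.$$

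Condition (3) implies $d\ge1$. Also, $N+1\le\nu$ and $\kappa\le2^{2\ell+3}$. A packet can therefore hold:

- the sender's label, in $\ell$ bits;
- an index in $\{0,1,\dots,\kappa\}$, in $2\ell+4$ bits, where $0$ means idle;
- a *token* of $d$ bits.

### B. Forwarding over Independently Sampled Graphs

We first define a routine, called a *thread*, that spreads $\kappa$ indexed tokens in $M$ steps. In step $q$, the packet of node $i$ reaches its neighbors in a graph $G_{i,q}$, which may be different for different senders. The source ignores incoming packets.

The steps form $2\nu$ phases of $2gr$ steps each. The tokens are divided into $\nu$ groups of size $g$. The rules are as follows.

1. The tokens of group $p$ are *due* at the source in phase $p$.
2. A token first received by another node in phase $p$ is due at that node in phase $p+1$.
3. In each phase, a node sends each due token $r$ times, in order of index, and then idles. If more than $2g$ tokens are due, it sends only the first $2g$.

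The thread *fails* if some node lacks some token at the end. Failure depends only on the array $(G_{i,q})$, and not on the contents of the tokens. The load estimate below is of the type used in randomized packet scheduling [13].

**Lemma 2.** *If the graphs $G_{i,q}$ are independent with a common distribution $\mu$ on connected undirected graphs, then the thread fails with probability at most $1/16$.*

*Proof:* The token that node $i$ sends in step $q$ is determined before $G_{i,q}$ is drawn. Hence the run has the same law if we draw in advance $r$ independent graphs for each pair of a token and a node, and use them when that node sends that token.

Each token $z$ then has its own digraph $\mathcal D_z$, distributed as in Lemma 1, and these digraphs are independent. The probability that one of them is not strongly connected is at most

$$\kappa\,2^{-10\ell}\le2^{3-8\ell}\le1/32.$$

Let $p(z)$ be the group of $z$, and let $\rho_z(i)$ be the distance from the source to $i$ in $\mathcal D_z$. Set

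$$\Lambda_{i,p}=\#\{z:\ p(z)+\rho_z(i)=p\}.$$

This is a sum of independent indicators. Since the law of $\rho_z(i)$ does not depend on $z$,

$$\mathbb E\Lambda_{i,p}\le g\sum_{a\ge0}\mathbb P(\rho_z(i)=a)\le g.$$

Thus $\mathbb E\,2^{\Lambda_{i,p}}\le e^g$, and $\mathbb P(\Lambda_{i,p}>2g)\le(e/4)^g\le2^{-8\ell}$. There are at most $2\nu^2$ pairs $(i,p)$. The probability that some $\Lambda_{i,p}$ exceeds $2g$ is therefore at most $2^{1-6\ell}\le1/32$.

Suppose that neither exceptional event occurs. By induction on the phases, no due token is skipped, and $z$ is due at $i$ exactly in phase $p(z)+\rho_z(i)\le\nu+N<2\nu$. Hence every node obtains every token. $\square$

### C. Interleaving at a Random Time Scale

Now consider any $M^J$ consecutive rounds. Suppose that all nodes know a *seed*, which consists of the following independent uniform variables:

$$s\in\{0,\dots,J-1\},\qquad \vartheta_{i,q}\in\{0,\dots,M^J-1\}\quad(i\in\bar{\mathcal V},\ 1\le q\le M).$$

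Put $L=M^s$. Divide the rounds into consecutive *segments* of length $ML$, and divide each segment into $M$ consecutive *blocks* of length $L$. Each segment runs $L$ threads, numbered $a=0,\dots,L-1$. Node $i$ performs step $q$ of thread $a$ in the round at position

$$(a+\vartheta_{i,q})\bmod L\tag{4}$$

of block $q$.

Each node thus sends one packet per round. A receiver identifies the thread from the time, the seed, and the sender's label, so the thread number is never transmitted. This keeps the header logarithmic in $N$ although the number of threads is huge. The schedule is causal, since all transmissions of step $q$ end before step $q+1$ begins. For every value of $s$, there are $M^{J-1}$ threads in total.

**Lemma 3.** *For every fixed sequence of $M^J$ rounds satisfying (P), the expected fraction of threads that fail is at most $1/8$.*

*Proof:* Fix $s$, a segment, and a thread of that segment. Let $\mu_q$ be the empirical distribution of the round graphs in block $q$. Then $\mu=M^{-1}\sum_q\mu_q$ is the empirical distribution of the segment.

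By (4), the graphs $G_{i,q}$ used by this thread are independent, and $G_{i,q}$ has law $\mu_q$. The relative entropy of their joint law with respect to the law in Lemma 2 is

$$\Delta=(N+1)\sum_{q=1}^M\mathrm{KL}(\mu_q\|\mu)=(N+1)M\Big(H(\mu)-\frac1M\sum_{q=1}^MH(\mu_q)\Big).$$

By Lemma 2 and Pinsker's inequality, the thread fails with probability at most $1/16+\sqrt{\Delta/2}$.

For $0\le s\le J$, divide the rounds into consecutive intervals of length $M^s$, and let $H_s$ be the mean entropy of their empirical distributions. The average of $\Delta$ over the segments at scale $s$ is $(N+1)M(H_{s+1}-H_s)$.

We have $H_0=0$. Also $H_J\le\nu^2/2$, because there are at most $2^{\binom{N+1}2}$ graphs. Averaging over $s$ gives a telescoping sum, so the overall average of $\Delta$ is at most

$$\frac{\nu M(H_J-H_0)}{J}\le\frac{\nu^3M}{2J}=\frac1{128}.$$

By concavity, the average of $\sqrt{\Delta/2}$ is at most $1/16$. $\square$

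### D. Transmission of an Infinite Stream

**Lemma 4.** *Let $d\ge1$, and let the source hold an infinite bit sequence. There is a protocol, in which only the source tosses coins, with the following property. For every fixed sequence of rounds satisfying (P), no node ever decodes a wrong bit, and the length $\lambda_i(k)$ of the prefix known to node $i$ after $k$ rounds satisfies*

$$\liminf_{k\to\infty}\frac{\lambda_i(k)}k\ge\frac d{16r}\quad\text{almost surely}.\tag{5}$$

*Proof:* Divide the rounds into *epochs* of length $2M^J$.

*First half of an epoch.* The source draws a fresh seed. It floods the seed and one data bit, namely the bit whose position in the stream is the number of the epoch.

A bit is flooded in $N$ rounds as follows. The source sends the bit. Every other node sends $1$ if it has heard a $1$ during these rounds, and sends $0$ otherwise. By (P), a $1$ reaches at least one new node in each round until all nodes have it.

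The seed and the data bit occupy at most $J+\nu M\cdot JM\le2\nu M^2J$ bits. Since $\nu\le M$ and $10\le J\le M^5$, flooding them takes at most $2\nu^2M^2J\le M^{10}\le M^J$ rounds.

*Second half of an epoch.* The nodes run the $M^{J-1}$ threads of Subsection IV-C. Each thread carries one symbol from an alphabet of size $Q=2^{\kappa d}\ge16$.

*Outer code.* Group the epochs into *frames*, where frame $f=1,2,\dots$ has $f$ epochs and hence $n_f=fM^{J-1}$ threads. A Hamming ball of radius $n_f/4$ contains at most $2^{n_f}Q^{n_f/4}\le Q^{n_f/2}$ words. Greedy selection therefore gives at least $Q^{n_f/2}$ words of length $n_f$ with pairwise distances greater than $n_f/4$.

In frame $f$, the source encodes the next $n_f\kappa d/2$ bits of the stream as one such word and assigns one symbol to each thread. A node decodes if it obtains at least three quarters of the symbols. Its decoding is then unique and correct.

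*Analysis.* The fractions of failed threads in different epochs are independent and lie in $[0,1]$. By Lemma 3, their means are at most $1/8$. By Hoeffding's inequality, the probability that more than a quarter of the threads of frame $f$ fail is at most $e^{-f/32}$. By the Borel–Cantelli lemma, almost surely every node decodes all but finitely many frames. The individually flooded data bits eventually cover those frames.

From then on, every node knows the contents of all completed frames. These frames carry

$$\frac{M^{J-1}\kappa d/2}{2M^J}=\frac d{16r}$$

bits per round. The current frame is a vanishing fraction of the elapsed time, which proves (5). $\square$

### E. Proof of Theorem 1

*Part (i).* Put $R=d/(16rT)$. Since $16rT\le5760\,\ell^2T_{\mathrm c}$, condition (3) gives $h(A)<R$. Define

$$\gamma_0=\frac{(R-h(A))\ln2}{2n},\qquad \beta_j=\frac{\alpha_j^++2\gamma_0}{R\ln2},\quad j=1,\dots,n.$$

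The numbers $\beta_j$ are positive and sum to one.

For real $\alpha$, let $E_\alpha$ be the real spectral subspace of $A^T$ for the eigenvalues with real part $\alpha$. Choose a basis $v_1,\dots,v_n$ of $\mathbb R^n$ with $v_j\in E_{\alpha_j}$, and let $e_1,\dots,e_n$ be its dual basis. Then $e_j$ lies in the corresponding spectral subspace of $A$. With $\xi_j=v_j^Tx_0(0)$ and some constant $c$, we have

$$x_0(t)=\sum_{j=1}^n\xi_je^{At}e_j,\qquad \|e^{At}e_j\|\le c(1+t)^ne^{\alpha_jt}.\tag{6}$$

Encode $\xi_j$ by a sign bit, then $\lfloor|\xi_j|\rfloor$ ones followed by a zero, and then the binary digits of the fractional part of $|\xi_j|$. A prefix of length $\lambda\ge|\xi_j|+2$ determines $\xi_j$ to within $2^{|\xi_j|+2-\lambda}$.

Partition the rounds in advance into $n$ subsequences with asymptotic densities $\beta_1,\dots,\beta_n$. Each subsequence satisfies (P). On the $j$th subsequence, the leader sends the encoding of $\xi_j$ by Lemma 4.

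Let $\hat\xi_{ij}(t)$ be the value decoded by follower $i$, taken as zero until the integer part has arrived. By (5), almost surely,

$$|\hat\xi_{ij}(t)-\xi_j|\le2^{-\beta_jRt+o(t)}=e^{-(\alpha_j^++2\gamma_0)t+o(t)}.$$

Follower $i$ forms the estimate $\eta_i(t)=\sum_j\hat\xi_{ij}(t)e^{At}e_j$. By (6),

$$\sup_{t\ge0}e^{\gamma_0t}\|\eta_i(t)-x_0(t)\|<\infty\quad\text{almost surely}.\tag{7}$$

Choose $K$ such that $A+BK$ is Hurwitz, and apply $u_i=K(x_i-\eta_i)$. The error $\bar x_i=x_i-x_0$ obeys

$$\dot{\bar x}_i=(A+BK)\bar x_i-BK(\eta_i-x_0).$$

By (7), Problem 1 is solved for any positive $\gamma<\min\{\gamma_0,-\lambda_{\max}(A+BK)\}$.

*Part (ii).* Let the followers form a fixed path. Let the only leader edge be $(0,1)$, present exactly on the intervals $[kT_{\mathrm c},kT_{\mathrm c}+\tau)$. This signal is admissible, and at most $t/T_{\mathrm c}+1$ packets of the leader are heard by time $t$.

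Suppose that a protocol solves Problem 1, and fix the followers' initial states. By Fubini's theorem, some outcome of the coin tosses gives convergence for almost every $x_0(0)$. Fix that outcome. There is then a bounded set $S$ of positive volume on which $\|x_1(t)-e^{At}x_0(0)\|\le1$ for all integers $t$ beyond a common threshold.

As $x_0(0)$ varies, $x_1(t)$ takes at most $2^{b(t/T_{\mathrm c}+1)}$ values. On the unstable subspace, $e^{At}$ multiplies volume by $2^{h(A)t}$. Each value of $x_1(t)$ therefore accounts for a subset of $S$ of volume at most $c'2^{-h(A)t}$, with $c'$ independent of $t$. Letting $t\to\infty$ gives $h(A)\le b/T_{\mathrm c}$. $\square$

## V. Distributed Observer Problem

Suppose now that node $i$ measures only $y_i=C_ix_0$, where $C_i$ may be zero. The matrices $C_i$ are known when the protocol is designed.

**Assumption 4.** The pair $(\mathrm{col}(C_0,\dots,C_N),A)$ is observable.

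**Problem 2.** Find $\gamma>0$ and a broadcast protocol, in which node $i$ has access to $y_i$ in place of a state, such that every follower forms an estimate $\eta_i$ with $\sup_{t\ge0}e^{\gamma t}\|\eta_i(t)-x_0(t)\|<\infty$ almost surely, for every admissible signal and every $x_0(0)$.

**Theorem 2.** *Under Assumption 4 and condition (3), Problem 2 is solvable in each of the following cases:*

*(a) only the leader has a sensor, that is, $C_1=\cdots=C_N=0$;*

*(b) the sensors are placed arbitrarily, and node $0$ hears a follower whenever that follower hears node $0$.*

*Proof:* Let

$$W_i=\int_0^Te^{A^Tt}C_i^TC_ie^{At}\,dt,\qquad \mathcal O_i=\mathrm{range}(W_i).$$

Each $\mathcal O_i$ is $A^T$-invariant, so it is the direct sum of the spaces $\mathcal O_i\cap E_\alpha$. Assumption 4 gives $\sum_i\mathcal O_i=\mathbb R^n$, and hence $E_\alpha=\sum_i(\mathcal O_i\cap E_\alpha)$.

We can therefore choose the basis in Subsection IV-E such that $v_j=W_{i(j)}z_j$ for some node $i(j)$ and some vector $z_j$. After round $0$, that node knows

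$$\xi_j=z_j^T\int_0^Te^{A^Tt}C_{i(j)}^Ty_{i(j)}(t)\,dt .$$

From round $1$ onward, let node $i(j)$ be the source on the $j$th subsequence of rounds. In case (a), every source is node $0$. In case (b), property (P) holds for any source. Thus Lemma 4 applies in both cases, and (7) follows as before. $\square$

**Remark 5.** Case (a) is the finite-rate version of the dual problem in [5]. In case (b), no single node needs to observe the whole state, and the sufficient packet length is unchanged.

## VI. Examples

**Example 1 (size dependence of (1)).** Let $N\ge2$. Let the network alternate, with period $T_{\mathrm c}$, between the edge sets $\{(0,1),\{2,3\},\dots\}$ and $\{\{1,2\},\{3,4\},\dots\}$. Taking one period as the connectivity interval, the constant of [5] is $\delta=\|P_2P_1\|$. Here $P_1$ and $P_2$ average the matched follower coordinates, and $P_1$ also sets the first coordinate to zero.

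Put $\phi=\pi/(2N)$ and $v_i=\sin((i-\tfrac12)\phi)$. Direct substitution gives $(P_1+P_2)v=(1+\cos\phi)v$. Multiplying by each projection yields

$$P_1P_2v=\cos\phi\,P_1v,\qquad P_2P_1v=\cos\phi\,P_2v.$$

Hence $P_1v\ne0$ is an eigenvector of $P_1P_2P_1$ with eigenvalue $\cos^2\phi$, and $\delta\ge\cos\phi$. The margin in (1) is therefore at most

$$-\frac{\ln\cos\phi}{T_{\mathrm c}}\sim\frac{\pi^2}{8N^2T_{\mathrm c}}.$$

Every exponentially unstable $A$ violates (1) for large $N$, whereas it satisfies (3) with $b=O(\log^2N)$.

**Example 2 (Lemma 1 needs undirected graphs).** Let $N\ge2$, and draw $a$ uniformly from $\{1,\dots,N-1\}$. Form the digraph with arcs $0\to a\to N$, arcs from $N$ to all other nodes, and arcs from all other nodes to $0$. It is always strongly connected.

After $r$ independent draws per node, node $0$ points to at most $r$ nodes. Each of them points only to $0$, except with probability at most $r/(N-1)$. Thus node $N$ is reachable from node $0$ with probability at most $r^2/(N-1)$, which tends to zero.

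## VII. Conclusions

For disturbance-free linear agents that broadcast over an unknown, nonreacting, jointly connected network with undirected follower links, we have determined the tolerable topological entropy to within a factor $O(\log^2N)$. This holds for almost sure convergence, once packets exceed a fixed multiple of $\log N$ bits. The same sufficient condition yields distributed observers. We have not determined whether the remaining logarithmic factors can be removed, whether the block length can be made polynomial in $N$, or whether a deterministic protocol can attain a comparable rate.

## Appendix: Proof of Lemma 1

The proof repeatedly merges groups of mutually reachable nodes. As in Borůvka's spanning tree algorithm, a count is halved at each stage. Here the count is the number of distinguished groups, called roots.

### A. Preliminaries

For disjoint $X,Y\subseteq\bar{\mathcal V}$, let $w(X,Y)$ be the probability that a graph drawn from $\mu$ has an edge between $X$ and $Y$. The function $w$ is symmetric, and it is monotone and subadditive in each argument. By connectivity, $w(X,\bar{\mathcal V}\setminus X)=1$ for every nonempty proper subset $X$.

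If each node of $X$ makes one new draw, then

$$\mathbb P(\text{no arc from }X\text{ to }Y)=\prod_{i\in X}\big(1-w(\{i\},Y)\big)\le e^{-w(X,Y)}.\tag{8}$$

Put $\varepsilon=1/(3\ell)$ and $p_0=1-e^{-\varepsilon}\ge2\varepsilon/3$. Set aside $30\ell^2$ draws of every node as a *reserve*. Extend its other $90\ell^2$ draws to an infinite independent *working sequence*. We reveal these sequences adaptively, and show at the end that the extensions are unlikely to be used.

We maintain a partition of $\bar{\mathcal V}$ into *cells*, some of which are *roots*. For $\theta>0$, call a union $U$ of cells *$\theta$-closed* if $w(X,U)<\theta$ for every cell $X$ outside $U$. The sets $\emptyset$ and $\bar{\mathcal V}$ are $\theta$-closed, and so is any intersection of $\theta$-closed sets. Every union of cells thus has a smallest $\theta$-closed superset, its *$\theta$-closure*.

The roots are *$\theta$-dominating* if the only $\theta$-closed set containing all of them is $\bar{\mathcal V}$. Initially, the cells are the single nodes, all cells are roots, and $\theta=1$. We alternate the following two operations, preserving $\theta$-domination. We will see that $\theta\ge1/3\ge\varepsilon$ throughout.

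### B. Merging Frequently Adjacent Cells

While two cells $X,Y$ satisfy $w(X,Y)\ge\varepsilon$, merge them and record the pair $(X,Y)$. The merged cell is a root if either part was a root.

A $\theta$-closed set for the new partition is also $\theta$-closed for the old one, by monotonicity. Hence domination is preserved. The number of roots does not increase.

If one cell remains, stop. Otherwise,

$$w(X,Y)<\varepsilon\quad\text{for all distinct cells }X,Y.\tag{9}$$

There are then at least two roots, because by (9) any single cell is a proper $\theta$-closed set.

### C. Halving the Number of Roots

By domination, the cells that are not roots can be ordered so that each such cell $X$ satisfies $w(X,Z_X)\ge\theta$, where $Z_X$ is the union of the roots and the earlier cells. Indeed, start with the union of the roots, and repeatedly add a cell that shows the current set is not $\theta$-closed. For a root $X$, put $Z_X=\bar{\mathcal V}\setminus X$. Then $w(X,Z_X)\ge\theta$ for every cell.

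Let $\theta'=\theta-2\varepsilon$. If $U$ is $\theta'$-closed, $X$ is a cell outside $U$, and $Y\ne X$ is any cell, then subadditivity and (9) give

$$w\big(X,\ Z_X\setminus(U\cup Y)\big)\ge\theta-\theta'-\varepsilon=\varepsilon.\tag{10}$$

We use the following terms.

- To *probe* a cell is to reveal the next working draw of each of its nodes. The arcs between different cells revealed during the present operation form a digraph $\mathcal D$ on the cells.
- A cell $X$ outside $U$ is *served relative to $U$* if it has arcs in $\mathcal D$ to two different cells contained in $Z_X\setminus U$.
- A *candidate* is a family of cells outside $U$ that contains at least two roots and induces a strongly connected subgraph of $\mathcal D$.

Fix an ordering of all families of cells. Start with $U=\emptyset$ and iterate the following rule.

> If there is a candidate, select the first one, add its cells to $U$, and replace $U$ by its $\theta'$-closure. Otherwise, probe once every cell outside $U$ that is not served relative to $U$.

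Let $\Gamma$ be the number of independent trials, each with success probability $p_0$, needed to obtain two successes. For a fixed $\theta'$-closed set $U$ and a cell $X$ outside it, the number of probes needed to serve $X$ is stochastically at most $\Gamma$. To see this, wait for an arc to some cell $Y\subseteq Z_X\setminus U$, then wait for an arc into $Z_X\setminus(U\cup Y)$, and apply (8) and (10).

Since $U$ changes only finitely often, the iteration almost surely reaches a state with no candidate and with every cell outside $U$ served.

**Claim 1.** *In this final state, $U=\bar{\mathcal V}$.*

Suppose that a root $X$ lies outside $U$. Follow an arc from $X$ to another cell outside $U$. Whenever the current cell is not a root, follow one of its two serving arcs that does not lead to $X$. This arc leads to a root or to an earlier cell, again outside $U$. The path therefore reaches a root different from $X$.

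Thus every root outside $U$ reaches another such root without entering $U$. Iterating gives a closed walk through at least two roots. Its cells form a candidate, which is a contradiction.

Hence $U$ contains all roots. Being $\theta'$-closed, it is also $\theta$-closed, so domination gives $U=\bar{\mathcal V}$.

**Claim 2.** *Conditionally on the history before this operation, the number of probes of any given cell $X$ is stochastically at most $\Gamma$.*

Conditionally on that history, the unrevealed working draws are independent with law $\mu$. Consider an auxiliary run of the iteration, using the same draws, in which $X$ is never probed. Let $U^X$ be the last value of $U$ in that run that does not contain $X$. This set is $\theta'$-closed and is independent of the unrevealed draws of the nodes in $X$.

As long as $X$ lies outside $U$ in the true run, the two runs have the same set $U$ and the same arcs leaving all other cells. This follows by induction on the iterations, since the auxiliary candidates are exactly the true candidates that do not contain $X$. There are three cases.

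- If the true run has no candidate, neither does the auxiliary run, and both probe the same cells other than $X$.
- If the true run selects a family without $X$, the auxiliary run selects the same family.
- If the true run selects a family containing $X$, then $X$ enters $U$ and is never probed again.

Therefore, whenever $X$ is probed, the current $U$ is contained in $U^X$. At that moment $X$ is not served relative to $U$, so it is not served relative to $U^X$. The number of probes is thus at most the number needed to serve $X$ relative to the independent set $U^X$. This proves Claim 2.

To finish the operation, merge each selected family into one cell. Declare these cells, and only these, to be the new roots, and replace $\theta$ by $\theta'$. The selected families are disjoint, and each contains at least two old roots. The number of roots is therefore reduced by at least half.

The new roots are $\theta'$-dominating. Indeed, a $\theta'$-closed set containing them is also $\theta'$-closed for the old partition. By induction it contains every successive value of $U$, so it equals $\bar{\mathcal V}$ by Claim 1.

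### D. Completion of the Proof

There are initially at most $2^\ell$ roots, so the halving operation is performed at most $\ell$ times. Hence $\theta\ge1-2\ell\varepsilon=1/3$ throughout, as asserted, and the construction ends with a single cell.

At most $N$ pairs are recorded in Part B. They are determined by the working sequences, so they are independent of the reserve. By (8) and the symmetry of $w$, the reserve supplies arcs in both directions between the two members of every recorded pair, except with probability at most

$$2Ne^{-30\ell^2\varepsilon}=2Ne^{-10\ell}\le2^{-12\ell}.$$

Here we used $e^{-10}<2^{-14}$.

By Claim 2, the number of working draws used by a given node is stochastically at most the number of trials needed for $2\ell$ successes. Let $S$ be binomial with parameters $90\ell^2$ and $p_0$. The probability that the node uses more than $90\ell^2$ working draws is at most

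$$\mathbb P(S<2\ell)\le2^{2\ell}\,\mathbb E\,2^{-S}=2^{2\ell}(1-p_0/2)^{90\ell^2}\le2^{2\ell}e^{-10\ell}\le2^{-12\ell}.$$

A union bound over the nodes gives at most $2^{-11\ell}$.

Outside these two events, whose total probability is at most $2^{-10\ell}$, every merge is supported by arcs from the $r=120\ell^2$ actual draws. By induction on the merges, the nodes of each cell are mutually reachable in the sampled digraph. The final cell is $\bar{\mathcal V}$, which proves the lemma. $\square$
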